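\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\def\CE{\mathbf{E}}
\def\CP{\mathbf{P}}
\def\R{\mathbb{R}}
\def\mX{\mathcal{X}}
\def\mG{\mathcal{G}}
\def\mF{\mathcal{F}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Blockwise Adaptivity Is Memory-Optimal:\\ A Tight Trade-off Between Optimizer State and Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate-wise adaptive stepsizes need one statistic per parameter. Blockwise stepsizes, and many other memory-efficient optimizers, keep far fewer. We determine how much must be lost by doing so in online convex learning on the $d$-dimensional cube. For every profile of gradient magnitudes and every number $S$ of bits kept beside the weights, we find the long-horizon minimax regret, up to universal constant factors in the regret and in $S$. The lower bound holds for general randomized update rules, which may use momentum and may read the weights at any fixed precision. It is attained by a blockwise method that learns its partition and stores nothing else. In the worst case, $S\le d$ bits cost a factor $\Theta(\sqrt{d/S})$ relative to Adagrad, so equal blocks are already optimal up to the word length. For fast-decaying profiles, learned blocks match Adagrad with sublinear memory, and we find how many bits this takes. For elementwise update rules, we also prove a polynomial gap in sample complexity on i.i.d.\ data, with an exponent that we do not show to be tight.
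\end{abstract}

\section{Introduction}

Adagrad \cite{duchi,mcmahan} and Adam \cite{kingma} give each parameter its own stepsize. The statistics behind these stepsizes take as much memory as the model. Zheng and Kwok \cite{zheng} proposed to share one adaptive stepsize within each of $B$ parameter blocks. They observed that $B$ numbers then suffice, and that accuracy did not suffer in their experiments. Sharing is now a common way to save memory \cite{adammini,nguyen}. It competes with factorization \cite{shazeer,chen}, overlapping covers \cite{anil} and sketching \cite{feinberg}.

The guarantees for these methods are upper bounds, each for one design. They leave two questions open. How much state does an optimizer need to get the benefit of coordinate-wise adaptivity? And is sharing within blocks the best use of that state, or could a different rule do much better? The trade-off was measured empirically in \cite{chen}, and a recent survey lists the necessary amount of state as a central question \cite{survey}.

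In this paper, we answer both questions in the setting for which Adagrad was designed. Let $\sigma_i$ bound the $\ell_2$-norm of the gradients received by a coordinate. The optimizer may know these numbers, but not which coordinate has which. Adagrad has regret $\mathcal{O}(\|\sigma\|_1)$, and a single stepsize gives $\mathcal{O}(\sqrt d\|\sigma\|_2)$. For $r>0$, define $\mu_r>0$ and $\Psi_\sigma(r)$ by
\begin{equation}\label{eq:psi}
\sum_{i=1}^d\log\Big(1+\frac{\sigma_i^2}{\mu_r}\Big)=r,
\qquad \Psi_\sigma(r)=\sqrt{d\,r\,\mu_r}.
\end{equation}
We show that, once the horizon is long enough, the best regret attainable with $S$ bits of state is of order
\[
\|\sigma\|_1+\Psi_\sigma(\Theta(S)).
\]
No logarithmic factor is hidden. The upper bound is attained by a blockwise method that splits a block when it receives large gradients. The lower bound does not assume that the optimizer has stepsizes, or that it moves along the gradient. Thus, in this setting, no other way of compressing the state improves on blocks by more than constant factors. The result extends to networks with known layers, where it also gives the allocation of memory among the layers.

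We then turn to expected risk minimization. We give convex problems that Adagrad solves with $\mathcal{O}((d/S)^{3/4})$ i.i.d.\ samples, while every elementwise optimizer with $S$ bits needs $\Omega(d/S)$.

{\bf Notations}. We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $\sign(0)=0$, and $\log$ is the natural logarithm. The restriction of a vector $x$ to an index set $I$ is $x_I$. The cube is $\mX=[-1,1]^d$, and $\Pi$ clips each coordinate to $[-1,1]$. The vector $g_{1:T,I}$ concatenates $g_{1,I},\dots,g_{T,I}$. Throughout, $S\ge1$ is an integer.

\section{Related Work}

In round $t$ of online learning, the optimizer holds weights $\theta_t\in\mX$. An adversary, who has seen $\theta_1,\dots,\theta_t$, chooses $g_t\in\R^d$. The regret is
\[
R(T)=\max_{u\in\mX}\sum_{t=1}^T\langle g_t,\theta_t-u\rangle .
\]
This is the regret on linear losses, and it bounds the regret on convex losses with subgradients $g_t$. With blocks $\mG_1,\dots,\mG_B$, the projected version of blockwise Adagrad satisfies \cite[Theorem 2]{zheng}
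\begin{equation}\label{eq:bag}
R(T)\le3\sum_{b=1}^B\sqrt{|\mG_b|}\,\|g_{1:T,\mG_b}\|_2 .
\end{equation}
For $B=d$, this is the bound of Adagrad \cite{duchi}. Regret bounds are also known for SM3 \cite{anil}, for extreme tensoring \cite{chen} and, in the full-matrix case, for Sketchy \cite{feinberg}. Nonconvex rates for blockwise stepsizes are given in \cite{zheng,nguyen,xie}.

Memory lower bounds are known for convex optimization \cite{marsden,menart} and for prediction with experts \cite{srinivas,peng}. They count all the memory of the algorithm. Our question is different, since the $d$ weights are free and only the additional state is counted, which may be much smaller. Closest in aim is \cite{marc}, which studies how to preserve adaptive updates with limited state. It uses nonlinear approximation theory to prove a lower bound for decoders that see a low-dimensional continuous code and a fresh gradient. We know of no earlier lower bound on the regret of general update rules in terms of their additional state.

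Our proofs borrow several ideas. Adaptive dyadic partitions go back to Birman and Solomyak \cite{birman}, and replacing a counter by a random promotion is due to Morris \cite{morris}. Reddi et al.\ \cite{reddi} opposed frequent small gradients to rare large ones in their counterexample for Adam. Dividing the information in a state among independent subproblems is a standard method for data streams \cite{baryossef}.

\section{Blockwise Adaptivity with Limited Memory}

\subsection{Optimizers with $S$ Bits of State}

Fix a \emph{profile} $\sigma\in(0,\infty)^d$. We make one assumption on the adversary.

\begin{assumption}\label{as:profile}
There is a permutation $\pi$ of $[d]$, fixed in advance and unknown to the optimizer, such that $\|g_{1:T,i}\|_2\le\sigma_{\pi(i)}$ for all $i$.
\end{assumption}

An optimizer that could read its real-valued weights exactly could keep any amount of state in their low-order digits. A definition of memory has to exclude this. We do so by giving the optimizer a finite, but arbitrary, sensitivity to the weights. Fix $\delta>0$, $\Lambda\ge1$ and an integer $\tau\ge1$.

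\begin{definition}\label{def:opt}
An \emph{$S$-bit optimizer} holds weights $\theta_t\in\mX$, a state $s_t\in\{0,1\}^S$ and a buffer $m_t$ of unlimited size. It updates them by
\[
(\psi_t,s_{t+1},m_{t+1})=\mathcal{U}_t(g_t,\ s_t,\ m_t,\ \theta_t+\delta Z_t,\ \omega),
\qquad\theta_{t+1}=\psi_t(\theta_t).
\]
Here $\mathcal{U}_t$ is any measurable rule, $\omega$ is a private random seed of unlimited length, the $Z_t$ are independent standard Gaussian vectors, and $\psi_t:\mX\to\mX$ is $\Lambda$-Lipschitz in the $\ell_2$-norm. The buffer is blank whenever the last $\tau$ gradients are all zero.
\end{definition}

The rule may depend on $\sigma$ and $T$, and its computation within a round is unrestricted. Gradient steps, projection, weight decay and proximal steps need only $\Lambda=1$. The statistics of blockwise Adagrad, Adafactor or SM3 go into $s_t$, so $S$ is their number times the word length. An exponential moving average with a fixed decay factor, flushed to zero on underflow, is a buffer. Hence, the momentum of the blockwise methods in \cite{zheng,adammini} is not charged to $S$. A vector that does not decay is charged.

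\subsection{Blockwise Adaptive Gradient with Splitting}

A fixed partition may spend most of its blocks on coordinates that do not need separate stepsizes. We therefore refine the partition where the gradients are large. We also make the stepsize of a block a function of its depth in the refinement, so that no statistic has to be stored.

Pad the gradients with zeros to a dimension $\bar d\in[d,2d)$ that is a power of two. Consider the following infinite tree of blocks. The root, at depth $0$, is $[\bar d]$. A block with more than one coordinate has its two halves as children. A singleton has one child, which is another copy of itself. For a parameter $\lambda>0$, a node $I$ at depth $j$ has inverse stepsize and \emph{load}
\[
h_I=\frac{\lambda2^j}{\bar d},\qquad x_{t,I}=\frac{\|g_{t,I}\|_2^2}{|I|\,h_I^2}.
\]
The optimizer keeps a finite subtree, whose leaves partition the coordinates. To \emph{split} a leaf is to add its children. We call the procedure blockwise adaptive gradient with splitting (BAGS); see Algorithm~\ref{alg:bags}.

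\begin{algorithm}[ht]
\caption{BAGS: Blockwise adaptive gradient with splitting.}
\label{alg:bags}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\lambda>0$; number of bits $S$.
\STATE {\bfseries initialize} $\theta_1\in\mX$; the tree is the root alone
\FOR{$t=1,2,\dots,T$}
\STATE Receive $g_t$
\STATE While some leaf $I$ has $x_{t,I}>1$, split it
\STATE For each leaf $I$, set $\theta_{t+1,I}=\Pi(\theta_{t,I}-g_{t,I}/h_I)$
\STATE Split each of these leaves with probability $x_{t,I}$
\STATE If the tree has more than $S/2$ split nodes, reset it to the root
\ENDFOR
\end{algorithmic}
\end{algorithm}

Between rounds, the tree has at most $S+1$ nodes. List them in preorder, with one bit each to say whether the node is split. The last node is always a leaf, so $S$ bits suffice. BAGS uses no buffer and does not read the weights. It is an $S$-bit optimizer for all $\delta,\Lambda,\tau$.

\subsection{Regret Analysis}

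Recall (\ref{eq:psi}). Since $\mu\log(1+\sigma_i^2/\mu)$ increases with $\mu$, the function $\Psi_\sigma(r)$ is decreasing. It tends to $\sqrt d\|\sigma\|_2$ as $r\to0$, and to zero as $r\to\infty$. The number $\mu_r$ is the noise variance at which a noisy observation of a Gaussian vector with variances $\sigma_i^2$ carries $r/2$ nats.

\begin{theorem}\label{th:upper}
Let $r=S/20$, $\mu\ge\mu_r$ and $\lambda=\sqrt{\bar d\mu/r}$. Under Assumption~\ref{as:profile}, for every $T$, BAGS satisfies $\CE[R(T)]\le20\|\sigma\|_1+150\sqrt{dr\mu}$. In particular, with $\mu=\mu_r$,
\[
\CE[R(T)]\le20\|\sigma\|_1+150\,\Psi_\sigma(S/20).
\]
\end{theorem}

BAGS uses the profile only through the one number $\lambda$, which is an inverse learning rate. Our main result shows that its bound cannot be improved, for any profile.

\begin{theorem}\label{th:lower}
For all $\sigma,\delta,\Lambda,\tau$, there is a $T_0$ with the following property. For every $S$, every $T\ge T_0$ and every $S$-bit optimizer, some adversary satisfying Assumption~\ref{as:profile} forces
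\[
\CE[R(T)]\ge\max\big\{\|\sigma\|_1,\ 2^{-12}\,\Psi_\sigma(12S)\big\}.
\]
When $\Lambda=1$, $T_0$ is polynomial in $d$, $\tau$, $1/\delta$ and $\max_i\sigma_i/\min_i\sigma_i$.
\end{theorem}

The idea is as follows. Call a coordinate \emph{hot} if it may receive large gradients, and \emph{cold} otherwise. Under a gentle and steady push, a cold coordinate has to move. A hot coordinate must not, because a large gradient may follow. The adversary hides a hot coordinate among fresh cold ones and pushes them all alike. Beforehand, it uses tiny gradients to erase whatever was stored in the weights and the buffer. Only the state can then tell which coordinate is hot. Doing so for the coordinate of magnitude $\sigma_a$ takes about $\log(1+\sigma_a^2/\mu)$ bits, and these costs add up.

We next evaluate the bounds. The first case is the worst profile.

\begin{corollary}\label{cor:worst}
Let $1\le S\le d$. Given only a bound $\Gamma\ge\|\sigma\|_1$, BAGS has expected regret $\mathcal{O}(\sqrt{d/S}\,\Gamma)$. There is a profile on which every $S$-bit optimizer can be forced to have expected regret $\Omega(\sqrt{d/S}\,\|\sigma\|_1)$ for $T\ge T_0$.
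\end{corollary}

Hence, matching Adagrad within a constant factor on all profiles takes $\Theta(d)$ bits. By (\ref{eq:bag}), $B$ equal blocks have regret at most $3\sqrt{\lceil d/B\rceil}\|\sigma\|_1$. If a number occupies $w$ bits, no optimizer that stores $B$ numbers improves this worst-case guarantee by more than $\mathcal{O}(\sqrt w)$. For particular profiles, however, learned blocks do much better than fixed ones.

\begin{corollary}\label{cor:power}
Let $\sigma_i=i^{-\alpha}$ with $\alpha>1$, and let $1\le S\le d$ and $T\ge T_0$. The minimax expected regret of $S$-bit optimizers is $\Theta(1+\sqrt d\,S^{1/2-\alpha})$, with constants depending only on $\alpha$. Thus, $\Theta(d^{1/(2\alpha-1)})$ bits are necessary and sufficient to match Adagrad within a constant factor.
\end{corollary}

For the same profile, the bound (\ref{eq:bag}) is at least $\sqrt{d/B}$ when the hottest coordinate falls in the largest block.

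In a network, the optimizer knows which layer each parameter belongs to, and layers may have very different profiles. Let layer $l$ have $d_l$ coordinates and profile $\sigma^l$, and define $\Psi_{\sigma^l}$ by (\ref{eq:psi}) in dimension $d_l$. For $r>0$, there are unique numbers $\lambda$ and $r_l$ such that $\Psi_{\sigma^l}(r_l)=\lambda r_l$ for all $l$ and $\sum_lr_l=r$. Let $\bar\Psi(r)=\lambda r$.

\begin{corollary}\label{cor:layers}
Suppose that $\pi$ only permutes coordinates within layers. For $T\ge T_0$, the minimax expected regret of $S$-bit optimizers lies between $\max\{\|\sigma\|_1,2^{-12}\bar\Psi(12S)\}$ and $20\|\sigma\|_1+150\bar\Psi(S/40)$. The upper bound is attained by giving at most $40r_l$ bits to layer $l$, where $r=S/40$.
\end{corollary}

The horizon $T_0$ is large, mainly because of the erasing. For optimizers that keep nothing in their weights, such as BAGS, the worst-case factor appears after only $\mathcal{O}((d/S)^2)$ rounds.

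\begin{proposition}\label{prop:short}
Suppose that an $S$-bit optimizer ignores $m_t$ and $\theta_t+\delta Z_t$, and that $\psi_t$ applies a nondecreasing $1$-Lipschitz function to each coordinate. Let $N=\lfloor d/(96S)\rfloor-1\ge2$ and $T\ge N^2$. There is a profile $\sigma$, depending only on $d$ and $S$, for which some adversary satisfying Assumption~\ref{as:profile} forces $\CE[R(T)]\ge\sqrt N\|\sigma\|_1/416$.
\end{proposition}

\subsection{Expected Risk Minimization}

Now let $F$ be a fixed convex function on $\mX$. The optimizer receives $g_t=g(\theta_t;\xi_t)$, where the samples $\xi_t$ are i.i.d., $\CE[g(\theta;\xi)]\in\partial F(\theta)$, and $\CE[g_i(\theta;\xi)^2]\le\sigma_i^2$ for all $\theta$. By (\ref{eq:bag}) and Jensen's inequality, the averaged iterate of Adagrad has expected excess risk at most $3\|\sigma\|_1/\sqrt T$. The proof of Theorem~\ref{th:upper} uses only conditional second moments, so BAGS tuned for the profile $\sqrt T\sigma$ attains $(20\|\sigma\|_1+150\Psi_\sigma(S/20))/\sqrt T$. Thus, $S\le d$ bits cost at most a factor $\mathcal{O}(d/S)$ in the number of samples.

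A polynomial factor is necessary, at least for the following class. An optimizer is \emph{elementwise with $S$ bits} if
\[
\theta_{t+1,i}=\psi_{t,i}(\theta_{t,i};\,g_{t,i},\,s_t),
\]
where each $\psi_{t,i}(\cdot\,;g,s)$ is a $1$-Lipschitz map of $[-1,1]$ into itself. These maps and $\theta_1$ may depend on an independent seed. The message $s_t\in\{0,1\}^S$ is arbitrary. It may depend on the whole gradient, the weights, the history, and even $F$. This class contains SGD, sign descent, and the momentum-free forms of blockwise Adagrad, Adafactor and SM3, with projection and weight decay.

\begin{theorem}\label{th:iid}
Let $K\ge2$ be an integer with $2SK^4\le d$. There is a distribution over problems as above, with $\min F=0$ and $\|\sigma\|_1\le2K^{3/2}$, such that for $T\le K^4/1000$, every elementwise optimizer with $S$ bits has
\[
\CE\big[\min\{F(\theta):\theta\in\mathrm{conv}(\theta_1,\dots,\theta_{T+1})\}\big]\ge1/2 .
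\]
\end{theorem}

On each of these problems, Adagrad reaches expected risk $1/4$ with $576K^3$ samples. With the largest admissible $K$, this is $\mathcal{O}((d/S)^{3/4})$ samples against $\Omega(d/S)$. Here our bounds do not meet: we prove a slowdown of order $(d/S)^{1/4}$, while the upper bound is $d/S$.

\section{Conclusion}

We determined, up to universal constants, how the minimax regret on the cube depends on the size of the optimizer state, for every profile of gradient magnitudes. Blockwise stepsizes attain this trade-off. Equal blocks suffice in the worst case, and blocks learned by random splitting suffice for every profile. The tight trade-off on i.i.d.\ data remains open, as does the nonconvex case. Prior knowledge beyond a division into layers, such as the low-rank structure that Adafactor exploits, is not covered by our lower bounds.

\appendix

\section{Proof of Theorem~\ref{th:upper}}

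Relabel $\sigma$ so that $\pi$ is the identity, and pad it with zeros. An \emph{epoch} is a maximal run of rounds with no reset before its last round. Fix an epoch and condition on the history before it. Let $\mathcal{S}$ be the set of nodes split during the epoch. Give a node $I$ the cost $c_I=|I|h_I$. This equals $\lambda$ at depths up to $\log_2\bar d$, and $h_I>\lambda$ at greater depths. In both cases, the children of $I$ have total cost $2c_I$.

\begin{lemma}\label{lem:sum}
For $x\ge0$, $\sum_{n\ge0}\min(1,2^{-n}x)\le3\log(1+x)$.
\end{lemma}
\begin{proof}
For $x\le1$, the sum is $2x\le2\log_2(1+x)$. Otherwise, write $x=2^ky$ with an integer $k\ge0$ and $y\in[1,2)$. The sum is $k+1+y\le\log_2(4x)\le2\log_2(1+x)$. Finally, $2/\log2<3$.
\end{proof}

\begin{lemma}\label{lem:tree}
$\CE|\mathcal{S}|\le5r$ and $\CE\sum_{I\in\mathcal{S}}c_I\le5r\lambda+4\|\sigma\|_1$.
\end{lemma}
\begin{proof}
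Given the past and $g_t$, a node $I$ is split in round $t$ with probability at most $x_{t,I}$. For $I$ at depth $j$, summing over $t$ and using $c_I\ge\lambda$ gives
\begin{equation}\label{eq:split}
\CP(I\in\mathcal{S})\le\frac{\|\sigma_I\|_2^2}{c_Ih_I}\le\frac{r}{2^j}\cdot\frac{\|\sigma_I\|_2^2}{\mu}.
\end{equation}
Let $j_0$ be the least integer $j\ge0$ with $2^j\ge r$. There are at most $2^{j_0}-1\le2r$ nodes of smaller depth. The nodes at depth $j_0+n$ partition the coordinates. By (\ref{eq:split}) and the subadditivity of $\min(1,\cdot)$, they contribute at most $\sum_i\min(1,2^{-n}\sigma_i^2/\mu)$ to $\CE|\mathcal{S}|$. By Lemma~\ref{lem:sum} and $\mu\ge\mu_r$, the sum over $n$ is at most $3r$. This proves the first claim.

Nodes of depth at most $\log_2\bar d$ therefore have expected cost at most $5r\lambda$. A deeper copy of $\{i\}$ with inverse stepsize $h$ has expected cost at most $\min(h,\sigma_i^2/h)$, by the first inequality in (\ref{eq:split}). As $h$ doubles with each level, these terms sum to at most $4\sigma_i$.
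\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $h_{t,i}$ be the inverse stepsize used for coordinate $i$ in round $t$. For every $u\in\mX$,
\[
g_{t,i}(\theta_{t,i}-u_i)\le\frac{h_{t,i}}2\big[(\theta_{t,i}-u_i)^2-(\theta_{t+1,i}-u_i)^2\big]+\frac{g_{t,i}^2}{2h_{t,i}} .
\]
Within an epoch, $h_{t,i}$ is nondecreasing, and the squared distances are at most $4$. The first terms therefore sum to at most twice the total cost of the final leaves, which is $2(\lambda+\sum_{I\in\mathcal{S}}c_I)$. The second terms sum to $\frac12\sum_t\sum_Ic_Ix_{t,I}$, where $I$ runs over the leaves in step~6. Each such leaf is split in step~7 with probability $x_{t,I}$, so this sum has expectation at most $\frac12\CE\sum_{I\in\mathcal{S}}c_I$.

The regret of the epoch is thus bounded, for all $u$ at once, by a variable with expectation at most
\[
2\lambda+\tfrac52(5r\lambda+4\|\sigma\|_1)\le75\sqrt{dr\mu}+10\|\sigma\|_1 .
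\]
Here we used $\lambda\le20r\lambda$ and $r\lambda\le\sqrt{2dr\mu}$. Since $\CE|\mathcal{S}|\le S/4$, the epoch ends in a reset with probability at most $1/2$. Both bounds hold conditionally on the earlier history. The expected number of epochs is at most $2$, and the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Let $r=12S$, $\mu=\mu_r$, $\Psi=\Psi_\sigma(r)$ and $\lambda=\Psi/r=\sqrt{d\mu/r}$. One round with $g_{1,i}=\pm\sigma_i$ and fair random signs, followed by zero gradients, has expected regret $\|\sigma\|_1$. This proves the theorem unless $\Psi>20\|\sigma\|_1$, which we now assume. It remains to force regret $2^{-12}\Psi$.

\subsection{The Adversary}

For $a\in[d]$, define
\[
w_a=\log(1+\sigma_a^2/\mu),\qquad D_a=dw_a/r,\qquad L_a=\lceil4e^{w_a/4}\rceil,\qquad N_a=\lfloor D_a/L_a\rfloor .
\]
Then $\sum_aw_a=r$ and $\sum_aD_a=d$. Let $\mathcal{A}=\{a:N_a\ge1\}$. For $a\in\mathcal{A}$, let $A_a=\sigma_a/(8L_a\sqrt{N_a})$.

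\begin{lemma}\label{lem:rows}
$\sum_{a\in\mathcal{A}}w_a\ge3r/4$, and $N_aA_a\ge\lambda w_a/256$ for all $a\in\mathcal{A}$.
\end{lemma}
\begin{proof}
We have $\sigma_a^2e^{-3w_a/4}=\mu(e^{w_a/4}-e^{-3w_a/4})\ge\mu w_a/4$. Hence,
\begin{equation}\label{eq:key}
\sigma_a\sqrt{D_a}\,e^{-3w_a/8}\ge\lambda w_a/2 .
\end{equation}
Note that $L_a\le5e^{w_a/4}$. If $a\notin\mathcal{A}$, then $D_a<L_a$, and (\ref{eq:key}) gives $\sigma_a\ge\lambda w_a/5$. Since $\|\sigma\|_1<\lambda r/20$, these $w_a$ sum to at most $r/4$. If $a\in\mathcal{A}$, then $N_a\ge D_a/(2L_a)$, so
\[
N_aA_a\ge\frac{\sigma_a\sqrt{D_a}}{8\sqrt2\,L_a^{3/2}}\ge\frac{\lambda w_a}{16\sqrt2\cdot5^{3/2}}\ge\frac{\lambda w_a}{256}.\qedhere
\]
\end{proof}

Let $\sigma_{\max}$ and $\sigma_{\min}$ be the extreme entries of $\sigma$, and let $\rho=\sigma_{\max}/\sigma_{\min}$. Set
\[
\ell=\lceil2d\rho^2\rceil,\qquad\kappa=\Lambda^\ell(1+\ell/\delta),\qquad n=\lceil20d\kappa\rho\rceil,\qquad\gamma=\sigma_{\min}n^{-3},\qquad q=n^{-4}.
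\]
For each $a\in\mathcal{A}$, fix a \emph{row} of $1+N_a(L_a-1)\le D_a$ coordinates, with the rows disjoint. Let $J=\sum_aN_a\le d$. The adversary makes the following independent random choices.
\begin{itemize}
\item It divides row $a$ uniformly at random into a hot coordinate $i_a$ and an ordered list of $N_a$ cold groups, each of size $L_a-1$.
\item It draws a uniformly random sequence $a_1,\dots,a_J$ in which each $a$ occurs $N_a$ times.
\item It draws uniform sign vectors $\zeta^1,\dots,\zeta^J\in\{\pm1\}^d$.
\end{itemize}
There are $\lceil J/2\rceil$ phases. Phase $j$ uses the first unused cold group $C_j$ of row $a_j$. The comparator $u$ equals $\zeta^j$ on $C_j$ for each phase $j$, and is zero elsewhere. The \emph{anchor} $p^j$ equals $u$ on $C_1\cup\dots\cup C_{j-1}$, and is zero elsewhere. With $a=a_j$ and $U=\{i_a\}\cup C_j$, phase $j$ has three stages.
\begin{enumerate}
\item \emph{Erase.} A slot is one round with $g_t=\gamma\sign(\theta_t-p^j)$, followed by $\tau$ rounds with $g_t=0$. After each slot, the stage stops with probability $q$. It stops in any case after $n^5$ slots.
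\item \emph{Probe.} Draw $M$ uniformly from $\{0,\dots,\ell-1\}$, so that $\CE M\ge\ell/4$. For $M$ rounds, the gradient is $-(A_a/\CE M)\zeta^j$ on $U$ and zero elsewhere.
\item \emph{Penalize.} For one round, the gradient is $4A_aL_a\sign(\theta_{t,i_a})$ at $i_a$ and zero elsewhere.
\end{enumerate}
All later gradients are zero. The phases take at most $T_0=d((\tau+1)n^5+\ell)$ rounds.

\begin{lemma}\label{lem:budget}
Given the hot coordinates, Assumption~\ref{as:profile} holds for any $\pi$ with $\pi(i_a)=a$ for all $a\in\mathcal{A}$.
\end{lemma}
\begin{proof}
The penalties add at most $16N_aA_a^2L_a^2=\sigma_a^2/4$ to the squared norm of coordinate $i_a$. Since $A_a\le\sigma_{\max}/32$, the other stages add at most $d(n^5\gamma^2+16\max_aA_a^2/\ell)\le\sigma_{\min}^2/2$ to any coordinate.
\end{proof}

\subsection{Regret of One Phase}

The regret of a stage means its contribution to $\sum_t\langle g_t,\theta_t-u\rangle$. Fix a phase $j$. Let $\theta$ and $s$ be the weights and the state when its probe starts, and let $\Delta=\|\theta-p^j\|_1$. The buffer is blank at this time. The first lemma shows that the optimizer pays for staying away from the anchor.

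\begin{lemma}\label{lem:erase}
The expected regret of the erasing stage is at least $\sigma_{\max}\kappa(\CE\Delta-4de^{-n})$.
\end{lemma}
\begin{proof}
In the first round of a slot, $\langle g_t,\theta_t-u\rangle=\gamma\|\theta_t-p^j\|_1+\langle g_t,p^j-u\rangle$. The last term has mean zero, since the signs $\zeta^j,\zeta^{j+1},\dots$ have not been used yet. Let $\Delta_l$ be the $\ell_1$-distance to $p^j$ after $l$ slots, in a run where the stage is not stopped. Slot $l+1$ is played with probability $(1-q)^l$, independently of $\Delta_l$. The expected regret is therefore at least
\[
\frac{\gamma(1-q)}q\,V,\qquad\text{where }V=\sum_{l=1}^{n^5-1}q(1-q)^{l-1}\CE\Delta_l\ge0.
\]
The factor in front is at least $n\sigma_{\min}/2\ge\sigma_{\max}\kappa$. Also, $\CE\Delta\le V+2d(1-q)^{n^5-1}\le V+4de^{-n}$.
\end{proof}

Fix the seed $\omega$, the starting time of the probe, $a=a_j$, $U$ and $\zeta^j$. For $x\in\mX$, run the optimizer from weights $y_0=x$, state $s$ and a blank buffer, feeding it the probe gradient in every round. Let $y_1,y_2,\dots$ be its weights. Define the \emph{response}
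\[
z_i(x)=\frac1{\CE M}\sum_{k=0}^{\ell-1}\CP(M>k)\,\CE_Z|y_{k,i}|\in[0,1],
\]
where $\CE_Z$ averages over the reading noise. The function $z$ is determined by $s$ and the quantities just fixed. Given these, it does not depend on which element of $U$ is hot. Let
\[
G(z)=\sum_{i\in C_j}(1-z_i)+(L_a-1)z_{i_a}=\sum_{i\in U}(1-z_i)+L_az_{i_a}-1 .
\]
The first expression shows that $G(z)\ge0$.

\begin{lemma}\label{lem:probe}
The expected regret of the last two stages is at least $\CE[A_{a_j}G(z(p^j))]-\sigma_{\max}\kappa\,\CE\Delta$.
\end{lemma}
\begin{proof}
Condition on the adversary's initial choices and on the play before the probe. Write $z=z(\theta)$. A coordinate $i\in C_j$ has $u_i=\zeta_i^j$, so it contributes
\[
\frac{A_a}{\CE M}\sum_k\CP(M>k)\,\CE_Z[1-\zeta^j_iy_{k,i}]\ge A_a(1-z_i).
\]
The hot coordinate has $u_{i_a}=0$ and contributes at least $-A_az_{i_a}$ during the probe. The penalty contributes $4A_aL_a\ell^{-1}\sum_k\CE_Z|y_{k,i_a}|\ge A_aL_az_{i_a}$. The total is at least $A_aG(z(\theta))$.

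Now couple the runs from $\theta$ and from $p^j$. As long as their readings agree, they choose the same maps, states and buffers. Their weights then stay within $\ell_2$-distance $\Lambda^\ell\Delta$. By Pinsker's inequality, the next Gaussian readings can be coupled to differ with probability at most $\Lambda^\ell\Delta/\delta$. Hence, $\|z(\theta)-z(p^j)\|_\infty\le\kappa\Delta$. Finally, $A_aG$ is Lipschitz in the $\ell_\infty$-norm with constant $2A_aL_a\le\sigma_{\max}$.
\end{proof}

The next lemma is the only place where the size of the state is used.

\begin{lemma}\label{lem:info}
For $j\le\lceil J/2\rceil$, $\CE[A_{a_j}G(z(p^j))]\ge\Psi/(1024J)$.
\end{lemma}
\begin{proof}
Call a row $b$ \emph{live} if it has an unused cold group before phase $j$. For such a row, let $U_b$ be the union of $\{i_b\}$ and its first unused group. Let $\mF$ be generated by $\omega$, the starting time of the probe, $a_1,\dots,a_{j-1}$, $p^j$, and the sets $U_b$ of the live rows. The starting time is independent of the division of the rows. Exchanging $i_b$ with another element of $U_b$ changes neither the law of this division nor the variables that generate $\mF$. So, given $\mF$, the hot coordinates of the live rows are independent, and $i_b$ is uniform on $U_b$.

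Let $Q_b$ be the law of $i_b$ given $(\mF,s)$. Let $K_b$ be its Kullback--Leibler divergence from the uniform law on $U_b$, with $K_b=0$ if $b$ is not live. Given $\mF$, the mean of $K_b$ is the mutual information between $i_b$ and $s$. For independent variables, these informations sum to at most the entropy of $s$. Thus,
\begin{equation}\label{eq:info}
\sum_{b\in\mathcal{A}}\CE K_b\le S\log2 .
\end{equation}

Given $\mF$, the pair $(a_j,\zeta^j)$ is independent of $s$ and the hot coordinates jointly. The vector $z=z(p^j)$ is determined by $(\mF,s,a_j,\zeta^j)$. On the event $a_j=a$, we get
\begin{align}
\CE[G(z)\mid\mF,s,a_j,\zeta^j]&=\sum_{i\in U_a}\big(1-z_i+L_aQ_a(i)z_i\big)-1\nonumber\\
&\ge\sum_{i\in U_a}\min\big(1,L_aQ_a(i)\big)-1\ \ge\ \frac{L_a}2e^{-K_a}-1 .\label{eq:bh}
\end{align}
The last step is the Bretagnolle--Huber inequality $\sum_i\min(P(i),Q(i))\ge\frac12e^{-\mathrm{KL}(Q\|P)}$ \cite[Lemma 2.6]{tsybakov}.

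We have $\CP(a_j=a)=N_a/J$ and $\CP(a_j=a\mid\mF,s)\le N_a/(J-j+1)\le2N_a/J$. It follows that $\CE[K_a\mid a_j=a]\le2\CE K_a$. Call $a\in\mathcal{A}$ \emph{forgotten} if $\CE K_a\le w_a/8$. For such a row, (\ref{eq:bh}) and Jensen's inequality give
\[
\CE[G(z)\mid a_j=a]\ge\tfrac12L_ae^{-w_a/4}-1\ge1 .
\]
By (\ref{eq:info}), the $w_a$ of the other rows sum to at most $8S\log2<r/2$. By Lemma~\ref{lem:rows}, those of the forgotten rows sum to at least $r/4$. As $G\ge0$ always,
\[
\CE[A_{a_j}G(z)]\ge\sum_{a\text{ forgotten}}\frac{N_aA_a}J\ge\frac{\lambda r}{1024J}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
Add Lemmas~\ref{lem:erase} and \ref{lem:probe}, so that the terms in $\CE\Delta$ cancel. Apply Lemma~\ref{lem:info} and sum over the phases to get
\[
\CE[R(T)]\ge\frac{\Psi}{2048}-4d^2\kappa\sigma_{\max}e^{-n}\ge\frac\Psi{4096},
\]
since $\sigma_{\max}\le\Psi$ and $n\ge20d\kappa$. Some fixed choice of the hot coordinates gives at least this expected regret. By Lemma~\ref{lem:budget}, the adversary with that choice satisfies Assumption~\ref{as:profile}. When $\Lambda=1$, the formula for $T_0$ is polynomial as claimed.
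\end{proof}

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Since $\log(1+x^2)\le x$ for $x\ge0$, we have $\mu_r\le(\Gamma/r)^2$. Theorem~\ref{th:upper} with $\mu=(\Gamma/r)^2$ gives the upper bound. If $18S>d$, the lower bound $\|\sigma\|_1$ suffices. Otherwise, take $18S$ entries equal to $1/(36S)$ and the rest equal to $1/(2d)$, so that $\|\sigma\|_1\le1$. As $18\log2>12$, we have $\mu_{12S}\ge(36S)^{-2}$. Hence, $\Psi_\sigma(12S)\ge\sqrt{d/S}/11$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Here $\|\sigma\|_1=\Theta(1)$. At $\mu=x^{-2\alpha}$, the sum in (\ref{eq:psi}) is $\sum_{i\le d}\log(1+(x/i)^{2\alpha})$. This is at most $c_\alpha x$, where $c_\alpha=\int_0^\infty\log(1+y^{-2\alpha})\,dy<\infty$. So $\mu_r\le(c_\alpha/r)^{2\alpha}$, which gives the upper bound. If $18S\le d$, the sum at $x=18S$ is at least $18S\log2>12S$. So $\mu_{12S}\ge(18S)^{-2\alpha}$, which gives the lower bound. If $18S>d$, then $\sqrt d\,S^{1/2-\alpha}=\mathcal{O}(1)$.
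\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:layers}]
The regret on the cube is the sum of the regrets of the layers. For the upper bound, let $r=S/40$. If $r_l\ge1/20$, run BAGS on layer $l$ with $\lceil20r_l\rceil\le40r_l$ bits. Its expected regret is at most $20\|\sigma^l\|_1+150\Psi_{\sigma^l}(r_l)$. If $r_l<1/20$, run projected gradient descent with a fixed stepsize. This needs no state and has regret at most $2\sqrt{d_l}\|\sigma^l\|_2$. Let $\mu^l$ solve (\ref{eq:psi}) for $\sigma^l$ and $r_l$. Then $\|\sigma^l\|_2^2/\mu^l\le e^{r_l}-1\le2r_l$, so this regret is at most $3\Psi_{\sigma^l}(r_l)$. Summing over $l$ gives the bound.

For the lower bound, let $r=12S$. For an index $a$ of layer $l$, use $w_a=\log(1+\sigma_a^2/\mu^l)$ and $D_a=d_lw_a/r_l$, and place row $a$ inside layer $l$. Then $\sum_aw_a=r$, and (\ref{eq:key}) holds because $\sqrt{d_l\mu^l/r_l}=\lambda$. The rest of Appendix~\ref{app:lower} applies unchanged, with $\Psi=\lambda r$ and with $\pi$ chosen to preserve the layers.
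\end{proof}

\section{Proof of Proposition~\ref{prop:short}}

\begin{lemma}\label{lem:pairs}
Let $(X_a,Y_a)$, $a\in[k]$, be independent pairs in $[0,1]^2$ with $X_a\le2\CE Y_a$ surely. Then $\CE\exp\sum_a(X_a/4-Y_a)\le1$.
\end{lemma}
\begin{proof}
As $e^{-y}\le1-y/2$ on $[0,1]$, each factor has mean at most $e^{\CE Y_a/2}(1-\CE Y_a/2)\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Take $k=96S$ disjoint rows of $N+1$ coordinates, and order each uniformly at random. Let $H$ contain the first coordinate of each row, and $C_j$ the $(j+1)$th. In phase $j\in[N]$, draw fresh signs $\zeta$. Let $M=0$ with probability $1/2$, and otherwise let $M$ be uniform on $\{0,\dots,N-1\}$, so that $\CE M\ge N/8$. Play the gradient $-\zeta/N$ on $H\cup C_j$ for $M$ rounds, and then $10\sign(\theta_t)$ on $H$ for one round. The comparator is $\zeta$ on $C_j$, and zero outside the sets $C_j$. This takes at most $N^2$ rounds. Assumption~\ref{as:profile} holds with $k$ entries $11\sqrt N$ and the others $1/\sqrt N$, so $\|\sigma\|_1\le13k\sqrt N$.

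Fix a phase, with initial weights $y_0$. Let $\Phi_m$ be the composition of the first $m$ update maps under the gradient $-\zeta/N$ on $H\cup C_j$. Let $y_m=\Phi_m(y_0)$ and $z_i=N^{-1}\sum_{m<N}|\Phi_{m,i}(0)|$. Since $\Phi_{m,i}$ is nondecreasing and $1$-Lipschitz,
\[
\zeta_iy_{m,i}\le|\Phi_{m,i}(0)|+(\zeta_iy_{0,i})_+,\qquad|\Phi_{m,i}(0)|\le|y_{0,i}|+|y_{m,i}| .
\]
As $\CE(\zeta_iy_{0,i})_+\le1/2$, the expected regret on $C_j$ is at least $k/16-\CE\sum_{i\in C_j}z_i$. With $\bar y=N^{-1}\sum_{m<N}\|y_{m,H}\|_1$, the expected regret on $H$ is at least $\CE[-\bar y+5\|y_{0,H}\|_1+5\bar y]\ge4\CE\sum_{i\in H}z_i$.

Condition on the seed, the starting time, $\zeta$ and the set $H\cup C_j$. Then $z$ is one of $2^S$ fixed vectors, selected by the state. In each row, either member of the pair is hot with probability $1/2$, independently across rows. For each fixed vector, Lemma~\ref{lem:pairs} applies with $X_a$ and $Y_a$ its entries at the cold and hot members. Summing over the $2^S$ vectors and using Jensen's inequality gives
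\[
\CE\Big[\sum_{i\in C_j}z_i-4\sum_{i\in H}z_i\Big]\le4S\log2\le k/32 .
\]
So $\CE[R(T)]\ge Nk/32\ge\sqrt N\|\sigma\|_1/416$. Some fixed $H$ attains this.
\end{proof}

\section{Proof of Theorem~\ref{th:iid}}

Let $k=KS$ and $N=K^3$. Take $k$ disjoint rows of $N+1$ coordinates; the remaining coordinates receive zero gradients. Choose one hot coordinate uniformly in each row, and independently choose $u\in\{\pm1\}^d$ uniformly. Let $H$ and $C$ be the sets of hot and cold coordinates in the rows. Define $F=\max(F_C,F_H)$, where
\[
F_C(\theta)=\frac1{kN}\sum_{i\in C}(1-u_i\theta_i),\qquad F_H(\theta)=\frac1S\sum_{i\in H}(1-u_i\theta_i).
\]
Then $F$ is convex, and $\min F=F(u)=0$. Call time $t$ \emph{open} if $F_C(\theta_t)\ge F_H(\theta_t)$. Since $F_C\le2$,
\begin{equation}\label{eq:open}
\|\theta_{t,H}-u_H\|_1\le2S\quad\text{at every open time.}
\end{equation}

The $t$th sample consists of a set $C_t$ with one uniform cold coordinate from each row, uniform signs $\zeta_t$, and a coin with heads probability $1/K$. At an open time, $g_{t,i}=-u_i/k$ on $C_t$, $g_{t,i}=-\zeta_{t,i}/k$ on $H$, and $g_{t,i}=0$ elsewhere. At other times, $g_t=K\nabla F_H$ on heads, which we call a \emph{repair}, and $g_t=0$ on tails. This is an unbiased subgradient. We may take $\sigma_i=1/(k\sqrt N)$ on $C$ and $\sigma_i=K^{3/2}/k$ on $H$, so $\|\sigma\|_1=2K^{3/2}$.

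Fix the optimizer's seed. Define \emph{blind} iterates $\tilde\theta_t\in[-1,1]^C$ by starting from $\theta_{1,C}$ and applying the updates with the actual messages $s_t$, but with every nonzero cold gradient replaced by $-1/k$. We show that the blind iterates have little correlation with $u$, and that the true iterates stay close to them. Maxima over $t$ are over $[T+1]$.

\begin{lemma}\label{lem:blind}
$\CE\max_t\langle u_C,\tilde\theta_t\rangle\le\sqrt{5kNST}$.
\end{lemma}
\begin{proof}
Given $H$ and the sets $C_t$, the vector $\tilde\theta_t$ is determined by $t$, the messages and the set of open times. It thus lies in a list of at most $(T+1)2^{(S+1)T}\le2^{3ST}$ vectors that does not depend on $u$. Each inner product with $u_C$ is sub-Gaussian with variance proxy $kN$. The expected maximum is at most $\sqrt{2kN\cdot3ST\log2}$.
\end{proof}

\begin{lemma}\label{lem:close}
$\CE\max_t\|\theta_{t,C}-\tilde\theta_t\|_1\le162ST+2k$.
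\end{lemma}
\begin{proof}
A \emph{segment} consists of the rounds from an open time $t$ up to, but excluding, the next open time $t+n$. Before the first segment, the two sequences agree. During a segment, they receive the same $1$-Lipschitz maps outside $C_t$. So a segment, complete or not, increases their distance by at most $2k$. The expected number of repairs is at most $T/K$. Segments that contain a repair therefore contribute at most $2ST$ in expectation, and the segment in progress at most $2k$.

It remains to treat complete segments without a repair. Fix a time $t$ and any word $v$ of $n\ge1$ messages. For $\epsilon=\pm1$, let $\Phi_i^\epsilon$ be the composition of the $n$ updates of coordinate $i$ from time $t$, with messages $v$ and gradients $-\epsilon/k,0,\dots,0$. Let
\[
z_i=\frac18\sum_{\epsilon,y\in\{\pm1\}}|\Phi_i^\epsilon(y)-y|\in[0,1].
\]
The function $\Phi_i^\epsilon(x)-x$ is nonincreasing, so its absolute value is largest at an endpoint. Hence, $\sup_x|\Phi_i^+(x)-\Phi_i^-(x)|\le8z_i$.

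In row $a$, let $X_a$ be the value of $z$ at the member of $C_t$. Let $Y_a=\frac12|\Phi_i^{\zeta_{t,i}}(u_i)-u_i|$, where $i$ is the hot coordinate. Condition on the unordered pair $\{i,i'\}$ of these two coordinates in each row. Either member is equally likely to be hot, so $2\CE Y_a=z_i+z_{i'}\ge X_a$. The rows are independent, and Lemma~\ref{lem:pairs} applies. Summing over all words shows that
\[
W_t=\sup_{n,v}\Big[\sum_a(X_a/4-Y_a)-n(S+1)\log2\Big]
\]
satisfies $\CE(W_t)_+\le\CE e^{W_t}\le\sum_{n\ge1}2^{-n}=1$.

Now take a complete segment without a repair, and let $v$ be its actual messages. Then $\theta_{t+n,i}=\Phi_i^{\zeta_{t,i}}(\theta_{t,i})$ on $H$. By the Lipschitz property and (\ref{eq:open}),
\[
2\sum_aY_a\le\|\theta_{t,H}-u_H\|_1+\|\theta_{t+n,H}-u_H\|_1\le4S .
\]
The segment increases the distance by at most $8\sum_aX_a\le32\,((W_t)_++2nS+2S)$. There are at most $T$ segments, and their lengths sum to at most $T$. Their total contribution has expectation at most $160ST$.
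\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iid}]
We have $F\ge F_C$, and $F_C$ is affine, so it suffices to bound $F_C$ at the iterates. By Lemmas~\ref{lem:blind} and \ref{lem:close}, with $kN=SK^4$ and $T\le K^4/1000$,
\[
\CE\min_tF_C(\theta_t)\ge1-\sqrt{\frac{5T}{K^4}}-\frac{162T}{K^4}-\frac2{K^3}\ge1-0.071-0.162-0.25>\frac12 .\qedhere
\]
\end{proof}

\end{document}
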